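# Almost Global Stabilization of Bracket-Generating Systems in Moving Connected Safe Sets with Relative-Degree-One Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a safety filter that keeps a stabilizing nominal controller almost globally convergent among obstacles that move and deform at any speed. The system is control-affine with unconstrained, bracket-generating inputs, which includes full actuation. The safe set must be connected, contain a fixed neighborhood of the origin, and have a compact, smoothly moving boundary given by a barrier of relative degree one. The correction is smooth and memoryless. It acts only in a prescribed boundary layer, where it uses the present shape and velocity of the adjacent obstacle. For every such motion, fixed in advance but unknown to the controller, all trajectories are safe. Within a bounded set, the initial states delayed by more than $s$ have volume $O(\exp(-\beta s))$, where the designer chooses $\beta$ and the constant does not depend on the obstacles. In contrast, one ball on a periodic path traps an open set of states under every minimally invasive filter with a given bound on obliqueness, once the barrier gain is large relative to the nominal speed. This includes CLF-CBF complementarity controllers.

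## I. Introduction

A common way to obtain both stability and safety is to design for them separately. A control Lyapunov function (CLF) supplies a nominal controller, and a filter built from a control barrier function (CBF) corrects it near the unsafe set [2]. The safety argument extends directly to moving obstacles, but the convergence argument does not. A system that follows its nominal controller in free space cannot outrun the obstacles and may be intercepted infinitely often. It is therefore not enough that every frozen configuration be free of deadlock.

Most convergence results concern static obstacles. CBF quadratic programs can create stable equilibria and limit cycles [3], [4]. Yi, Koga, Gavrea and Atanasov [1] formulate the controller as a differential complementarity problem (DCP). They add a term from the null space of the barrier constraint and show that a large gain confines the undesired equilibria to a small part of the boundary. Circulation constraints [5] serve a similar purpose. Navigation functions give almost global convergence, the most that topology allows [6], but they replace the nominal controller. Obstacles that are topological balls can be collapsed to points [7], although transporting a nominal flow through such a map gives unbounded inputs at the boundary. For moving obstacles, recent filters such as [8], [9] address safety. Stream functions [10] and time-varying densities [11] have been used to navigate among obstacles of special shapes. We know of no earlier filter with a convergence bound that is uniform over the shapes and motions of the obstacles.

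The first result, Theorem 1, is an obstruction. Consider filters that act only when the CBF condition fails and push away from the obstacle within a fixed cone, as the DCP controller does. If the barrier gain is large relative to the nominal speed, a single ball on a periodic path cages all of them. The ball does not need to observe the state.

The main result, Theorem 2, gives a filter that cannot be caged in this way. It assumes unconstrained bracket-generating inputs and a connected safe set whose compact boundary moves smoothly, avoids the goal, and has relative degree one. The nominal flow carries a density whose mass drains into the goal. We store the mass covered by each obstacle in a thin layer around it, and choose the correction so that the mass balance is unchanged. Under full actuation, this determines a null-space term of the kind used in [1], through a Poisson equation on the obstacle surface. For a reference distribution of initial states, the arrival time is then stochastically no larger than it is without obstacles. We extend the convergence statement to obstacles that observe the state at a limited data rate and to fully actuated second-order systems.

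Several ingredients are borrowed. Density certificates are due to Rantzer [12]. Realizing a path of densities by solving a divergence equation is Moser's method [13], which Khesin and Lee extended to bracket-generating distributions [14]. Confinement by a fast repelling agent appears in [15], and volume counting under data-rate limits appears in [16]. Cutting off a stream function at a wall is classical in fluid mechanics and is used in [17].

## II. Preliminaries

Let $n\ge2$, and let $\mathbf f$ and $\mathbf G$ be smooth in

$$\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf G(\mathbf x)\mathbf u,\qquad \mathbf x\in\mathbb R^n,\quad \mathbf u\in\mathbb R^m. \tag{1}$$

A nominal controller $\mathbf r$ gives the vector field $\mathbf e=\mathbf f+\mathbf G\mathbf r$. Gradients and divergences are taken in $\mathbf x$, and $\mathcal B(\mathbf p,a)$ is the closed ball with center $\mathbf p$ and radius $a$.

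**Assumption 1.** The controller $\mathbf r$ is locally Lipschitz and is smooth away from $\mathbf 0$. The flow $\varphi_t$ of $\mathbf e$ exists for all $t\in\mathbb R$. There is a smooth, positive definite, radially unbounded $V$ with $\nabla V^\top\mathbf e<0$ away from $\mathbf 0$.

Fix a target $\mathcal T=\{V\le v_0\}$, with $v_0>0$ as small as desired, and let $\mathcal X=\{V\ge v_0\}$. Every nominal trajectory from $\mathcal X$ crosses $\partial\mathcal T$ exactly once, and does so transversally. Hence $(s,\mathbf y)\mapsto\varphi_{-s}(\mathbf y)$ is a diffeomorphism from $[0,\infty)\times\partial\mathcal T$ onto $\mathcal X$. The coordinate $s=\tau(\mathbf x)$ is the *nominal arrival time*.

Let $\Lambda$ be the image under this map of the product of $ds$ and normalized surface measure. It has a smooth positive density $\ell$, and $\Lambda\{\tau\le H\}=H$. For a design parameter $\beta>0$, define a probability measure on $\mathcal X$ by

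$$d\mu=\rho\,d\mathbf x,\qquad \rho=\beta\exp(-\beta\tau)\,\ell .$$

Since $\mathbf e=-\partial_s$ in these coordinates,

$$\operatorname{div}(\rho\mathbf e)=\beta\rho,\qquad \mu\{\tau>t\}=\exp(-\beta t), \tag{2}$$

and the flux of $\rho\mathbf e$ into $\mathcal T$ equals $\beta$. For example, $\mathbf e=-\mathbf x$ with a round target gives $\rho\propto\|\mathbf x\|^{-n-\beta}$.

A time-varying barrier $h$ defines the safe set $\mathcal C(t)=\{\mathbf x\mid h(t,\mathbf x)\ge0\}$. Write $\mathcal L_{\mathbf G}h=\nabla h^\top\mathbf G$. For a class $\mathcal K$ function $\alpha$, the CBF condition is

$$\partial_th+\nabla h^\top(\mathbf f+\mathbf G\mathbf u)+\alpha(h)\ge0. \tag{3}$$

A filter is *minimally invasive* if it returns $\mathbf r$ whenever $\mathbf r$ satisfies (3). One example is the DCP controller of [1], with the term $\partial_th$ added to its safety constraint:

$$\mathbf u=\mathbf r+\bar u_h\mathbf w_h,\qquad \mathbf w_h=\mathcal L_{\mathbf G}h^\top+k\mathbf w_p,\qquad \mathcal L_{\mathbf G}h\,\mathbf w_p=0. \tag{4}$$

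Here $\bar u_h\ge0$ is complementary to the left side of (3).

## III. Problem Statement

The design in [1] requires $\operatorname{rank}\mathbf G\ge2$ and $\mathcal L_{\mathbf G}h\ne\mathbf 0$. We replace the first condition by a bracket condition and impose the second only near the boundary.

**Assumption 2.** The columns of $\mathbf G$ and their iterated Lie brackets span $\mathbb R^n$ at every point outside $\mathcal T$.

**Definition 1.** Fix $\delta>0$, and call $\mathcal N(t)=\{0\le h(t,\cdot)\le\delta\}$ the *layer*. A smooth function $h:[0,\infty)\times\mathbb R^n\to\mathbb R$ is an *admissible motion* if:

1. $\mathcal C(t)$ is connected for every $t$;
2. $h(t,\cdot)>\delta$ on $\mathcal T$ for every $t$;
3. $\mathcal L_{\mathbf G}h\neq\mathbf 0$ on $\mathcal N(t)$, and $\mathcal N(t)$ is bounded, uniformly on bounded time intervals.

No bound is placed on the number, size, curvature or speed of the obstacles. If $\operatorname{rank}\mathbf G=n$, Assumption 2 is automatic. In that case Definition 1 covers every smooth isotopy of finitely many disjoint compact smooth bodies that avoid $\mathcal T$ and have connected complement. Rescaling $h$ makes the layer as thin as desired. For underactuated systems, condition 3 restricts the obstacle shapes, as it does in [1].

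We first show that (4) can fail for the simplest moving obstacle. Let $\boldsymbol\Delta=\dot{\mathbf x}-\mathbf e(\mathbf x)$ be the correction. When $\|\nabla h\|=1$, we say that a filter has *obliqueness at most $L$* if

$$\|\boldsymbol\Delta\|\le L\,\nabla h^\top\boldsymbol\Delta . \tag{5}$$

For (4), one may take any upper bound on $\|\mathbf G\mathbf w_h\|/\|\mathcal L_{\mathbf G}h\|^2$. This ratio is $\sqrt{1+k^2}$ when $\mathbf G=\mathbf I$ and $\|\mathbf w_p\|=1$.

More generally, let $\mathbf G=\mathbf I$, and consider any minimally invasive filter that enforces (3) and is $L_0$-Lipschitz in the nominal input. If $\mathbf r$ violates (3) by $\lambda>0$, the filter leaves $\mathbf r+\lambda\nabla h$ unchanged. Thus $\|\boldsymbol\Delta\|\le(L_0+1)\lambda$ and $\nabla h^\top\boldsymbol\Delta\ge\lambda$, so (5) holds with $L=L_0+1$.

**Theorem 1.** *For each $L\ge1$ there is a constant $K=K(n,L)$ with the following property. Let $a,E>0$, let $\|\mathbf e\|\le E$ on $\mathcal B(\mathbf p,2a)$, and set $\epsilon=a/(64L^2)$. There is a smooth periodic path $\mathbf c$, with $\|\mathbf c-\mathbf p\|=2a$ and $\|\dot{\mathbf c}\|\le KE$, such that the following holds for $h=\|\mathbf x-\mathbf c(t)\|-a$.*

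*Suppose $\alpha(\epsilon)\ge(K+1)E$. Under any minimally invasive filter of obliqueness at most $L$, every safe, locally absolutely continuous trajectory from $\mathcal B(\mathbf p,a)$ remains in $\mathcal B(\mathbf p,a+\epsilon)$.*

*Proof.* Choose a smooth $1$-periodic curve $\boldsymbol\omega$ on the unit sphere that passes within $1/(32L)$ of every point of the sphere. Set

$$P=\frac{\epsilon}{2E},\qquad \mathbf c(t)=\mathbf p+2a\,\boldsymbol\omega(t/P),\qquad K=256L^2\max\|\boldsymbol\omega'\|.$$

Then $\|\dot{\mathbf c}\|\le KE$. In $\mathcal B(\mathbf p,2a)$, the nominal input satisfies (3) wherever $h\ge\epsilon$, so $\boldsymbol\Delta=\mathbf 0$ there.

Write $y=\|\mathbf x-\mathbf p\|$, $\hat{\mathbf y}=(\mathbf x-\mathbf p)/y$ and $d=\|\mathbf x-\mathbf c\|$. Suppose that $a\le y\le a+\epsilon$ and $\boldsymbol\Delta\ne\mathbf 0$. Then $a\le d\le a+\epsilon$, and the law of cosines gives

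$$\|\hat{\mathbf y}+\nabla h\|^2=\frac{(y+d)^2-4a^2}{yd}\le\frac{9\epsilon}{a}\le\frac1{4L^2}.$$

Together with (5), this yields $\hat{\mathbf y}^\top\boldsymbol\Delta\le-\|\boldsymbol\Delta\|/(2L)$. Therefore, at almost every time with $a\le y\le a+\epsilon$,

$$\dot y\le E-\frac{\|\boldsymbol\Delta\|}{2L}. \tag{6}$$

If the trajectory escapes, there is an interval $[t_1,t_2]$ on which $y$ goes from $a+\epsilon/2$ to $a+\epsilon$ and stays between these values. By (6), $t_2-t_1\ge P$. Integrating (6) over $[t_1,t_1+P]$ gives $\int\|\boldsymbol\Delta\|\,dt\le2LEP=L\epsilon$. The path length during this period is thus at most $2L\epsilon$, and $\hat{\mathbf y}$ moves by at most $2L\epsilon/a=1/(32L)$.

At some time in the period, $\boldsymbol\omega$ is within $1/(32L)$ of $\hat{\mathbf y}(t_1)$. At that time $\|\hat{\mathbf y}-\boldsymbol\omega\|^2\le1/(16L)^2=\epsilon/(4a)$, and

$$d^2=(2a-y)^2+2ay\|\hat{\mathbf y}-\boldsymbol\omega\|^2\le\Big(a-\frac\epsilon2\Big)^2+\frac{(a+\epsilon)\epsilon}{2}<a^2 .$$

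This contradicts safety. ∎

The proof allows the filter to have memory, discontinuities, or knowledge of the future path. Under full actuation the motion is admissible whenever $\mathcal B(\mathbf p,3a+\delta)$ misses $\mathcal T$, after smoothing $h$ at the center of the ball.

*Remark.* Lowering the barrier gain is not a remedy, because no controller obeying (3) with a fixed $\alpha$ converges for all admissible motions. Let a ball oscillate away from $\mathcal T$, so that in every period $h(t,\mathbf 0)$ falls from $h_0+1$ to $h_0$ within time $1/(2\alpha(h_0+2))$. If $\mathbf x(t)\to\mathbf 0$, the corresponding drops of $h(t,\mathbf x(t))$ tend to $1$, whereas (3) eventually limits them to $1/2$. We therefore ask for invariance of the safe set without prescribing $\alpha$.

**Problem.** Find a memoryless, locally Lipschitz control law that equals $\mathbf r$ outside the layer and uses no prediction of the obstacles. For every admissible motion, it should keep all trajectories from $\mathcal C(0)$ safe and drive almost all of them to the origin.

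## IV. Continuity Equation

This section develops the three tools used in the design. For a closed-loop trajectory from $\mathbf x_0$, let $T(\mathbf x_0)\in[0,\infty]$ be the first time it meets $\mathcal T$. The first tool is a time-varying form of Rantzer's argument [12].

**Proposition 1.** *Let $\mathcal D(t)$ be a smoothly moving closed domain. Let $\mathbf v$ be a time-varying vector field whose trajectories from $\mathcal D(0)$ exist and stay in $\mathcal D(t)$ for all $t\ge0$. Assume that $\mathbf v$ and its spatial derivative are continuous on $\mathcal D(t)\setminus\mathcal T$, up to $\partial\mathcal D(t)$. Suppose that a smooth $\hat\rho>0$ and a continuous function $\hat\beta(t)$ satisfy there*

$$\partial_t\hat\rho+\operatorname{div}(\hat\rho\mathbf v)\ge\hat\beta(t)\hat\rho,\qquad \int_{\mathcal D(t)\setminus\mathcal T}\hat\rho\,d\mathbf x\le1 .$$

*Then $\int_{\{T>t\}}\hat\rho(0,\mathbf x)\,d\mathbf x\le\exp\big(-\int_0^t\hat\beta\big)$.*

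*Proof.* Let $\Phi_t$ be the flow from time $0$. By Liouville's formula, the logarithmic derivative of $\hat\rho(t,\Phi_t(\mathbf x))\det D\Phi_t(\mathbf x)$ equals $(\partial_t\hat\rho+\operatorname{div}(\hat\rho\mathbf v))/\hat\rho$ until the trajectory meets $\mathcal T$. On $S=\{T>t\}$, the map $\Phi_t$ is injective with image in $\mathcal D(t)\setminus\mathcal T$. A change of variables gives

$$\exp\Big(\int_0^t\hat\beta\Big)\int_S\hat\rho(0,\mathbf x)\,d\mathbf x\le\int_{\Phi_t(S)}\hat\rho(t,\mathbf x)\,d\mathbf x\le1. \qquad ∎$$

Only the divergence of a flux enters Proposition 1. The next result uses this to remove the directions that are not actuated.

**Proposition 2.** *Under Assumption 2, there is a linear differential operator $\mathcal P$, with smooth coefficients and locally finite order, such that*

$$\operatorname{div}(\mathbf G\,\mathcal P\mathbf Y)=\operatorname{div}\mathbf Y$$

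*for every smooth vector field $\mathbf Y$ on $\mathbb R^n\setminus\mathcal T$. In particular, $\mathcal P$ does not enlarge supports. If $\operatorname{rank}\mathbf G=n$, one may take $\mathcal P=\mathbf G^\top(\mathbf G\mathbf G^\top)^{-1}$.*

*Proof.* The Lie algebra generated by the columns $\mathbf g_i$ is spanned by the nested brackets $\mathbf X_I=[\mathbf g_{i_1},[\mathbf g_{i_2},\dots]]$. Using local frames of such brackets and a partition of unity, write $\mathbf Y=\sum_Ia_I\mathbf X_I$. The sum is locally finite, and each $a_I(\mathbf x)$ depends linearly on $\mathbf Y(\mathbf x)$ with smooth coefficients.

The operator $D_{\mathbf X}a=\operatorname{div}(a\mathbf X)$ is the Lie derivative of the form $a\,d\mathbf x$. Hence $D_{[\mathbf g,\mathbf X]}=D_{\mathbf g}D_{\mathbf X}-D_{\mathbf X}D_{\mathbf g}$, which reads

$$\operatorname{div}\big(a[\mathbf g,\mathbf X]\big)=\operatorname{div}\big(\operatorname{div}(a\mathbf X)\,\mathbf g-\operatorname{div}(a\mathbf g)\,\mathbf X\big).$$

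This identity shortens a bracket without changing the divergence. Repeating it leaves a combination of the $\mathbf g_i$, whose coefficients define $\mathcal P\mathbf Y$. ∎

Now let $h$ be admissible. On the layer, the field $\mathbf Z=\mathbf G\mathcal L_{\mathbf G}h^\top/\|\mathcal L_{\mathbf G}h\|^2$ satisfies $\nabla h^\top\mathbf Z=1$. At each frozen time, its flow identifies $\mathcal N(t)$ with $\partial\mathcal C(t)\times[0,\delta]$. Thus each component $\Sigma_j(t)$ of $\partial\mathcal C(t)$ corresponds to one component $\mathcal N_j(t)$ of the layer.

The projection of $\{h=0\}$ onto the time axis is a proper submersion. By Ehresmann's theorem, the finitely many $\Sigma_j(t)$ move by smooth isotopies. Their unit normal into $\mathcal C(t)$ and their normal speed are

$$\mathbf n=\nabla h/\|\nabla h\|,\qquad \nu=-\partial_th/\|\nabla h\|.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\delta/3]$ and to $0$ on $[2\delta/3,\infty)$.

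**Proposition 3.** *Let Assumption 2 hold and let $h$ be admissible. Let $q$ be smooth on $\mathcal N_j(t)$ and zero where $h\ge2\delta/3$. Let $b$ be smooth on $\Sigma_j(t)$, and suppose*

$$\int_{\mathcal N_j}q\,d\mathbf x+\int_{\Sigma_j}b\,dS=0. \tag{7}$$

*Then there is a smooth $\mathbf w:\mathcal N_j\to\mathbb R^m$, zero where $h\ge2\delta/3$, with*

$$\operatorname{div}(\mathbf G\mathbf w)=q\ \text{ in }\mathcal N_j,\qquad \mathbf n^\top\mathbf G\mathbf w=b\ \text{ on }\Sigma_j .$$

*The map $(q,b)\mapsto\mathbf w$ is linear and is determined by $h(t,\cdot)$ on $\mathcal N_j(t)$. If $q$ and $b$ are smooth in $(t,\mathbf x)$, so is $\mathbf w$.*

*Proof.* Use the coordinates $(\sigma,\eta)\in\Sigma_j\times[0,\delta]$ given by the flow of $\mathbf Z$. Then $\eta=h$, $\mathbf Z=\partial_\eta$, and $d\mathbf x=W\,dS\,d\eta$ for a smooth $W>0$. At $\eta=0$ we have $W=\mathbf n^\top\mathbf Z$. For a function $A$ and a field $\mathbf Q$ tangent to the first factor,

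$$W\operatorname{div}\frac{A\mathbf Z+\mathbf Q}{W}=\partial_\eta A+\operatorname{div}_{\Sigma_j}\mathbf Q. \tag{8}$$

Set $F(\sigma)=b(\sigma)+\int_0^\delta Wq\,d\eta$, which has mean zero by (7). Since $\Sigma_j$ is compact and connected, the Poisson equation

$$\operatorname{div}_{\Sigma_j}\nabla_{\Sigma_j}\phi=F \tag{9}$$

has a unique smooth solution of mean zero. Define

$$A=b+\int_0^\eta Wq\,d\eta'-(1-\chi(\eta))F,\qquad \mathbf Q=-\chi'(\eta)\nabla_{\Sigma_j}\phi,$$

and

$$\mathbf w=\frac{A}{W\|\mathcal L_{\mathbf G}h\|^2}\,\mathcal L_{\mathbf G}h^\top+\mathcal P(\mathbf Q/W). \tag{10}$$

The right side of (8) is $Wq+\chi'F-\chi'F=Wq$. Proposition 2 then gives $\operatorname{div}(\mathbf G\mathbf w)=q$. The field $\mathbf Q$ vanishes near $\eta=0$, so $\mathbf n^\top\mathbf G\mathbf w=A=b$ on $\Sigma_j$. Both $A$ and $\mathbf Q$ vanish for $\eta\ge2\delta/3$.

It remains to check the dependence on time. Pull (9) back to a fixed manifold by the isotopy. For each integer $i\ge0$, the operator $\phi\mapsto\operatorname{div}_{\Sigma_j}\nabla_{\Sigma_j}\phi+\int\phi\,dS$ is an isomorphism $C^{i+2,1/2}\to C^{i,1/2}$ that depends smoothly on $t$. Its inverse is therefore smooth in $t$, and it solves (9) for data of mean zero. Hence $\phi$ and $\mathbf w$ are jointly smooth. ∎

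## V. Mass-Conserving Control Design

### A. Filter Formulation

We begin by computing the mass that each obstacle covers.

**Proposition 4.** *Let Assumption 1 hold and let $h$ be admissible. Each $\Sigma_j(t)$ bounds an open set $\mathcal O_j(t)$ disjoint from $\mathcal C(t)$, and these sets are pairwise disjoint. Their masses $M_j(t)=\mu(\mathcal O_j(t))$ satisfy*

$$\beta M_j=\int_{\Sigma_j}\rho\,\mathbf n^\top\mathbf e\,dS,\qquad \dot M_j=\int_{\Sigma_j}\rho\,\nu\,dS. \tag{11}$$

*Proof.* By the Jordan–Brouwer theorem, $\mathbb R^n\setminus\Sigma_j$ has two components. The interior of $\mathcal C(t)$ is connected, so it lies in one of them. Let $\mathcal O_j$ be the other. It misses $\mathcal C(t)$, and hence $\mathcal T$, and its outward normal is $\mathbf n$.

For $i\ne j$, the connected set $\mathcal O_j\cup\Sigma_j$ misses $\Sigma_i$ and contains points of $\mathcal C(t)$. It therefore misses $\mathcal O_i$.

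If $\mathcal O_j$ is bounded, the first identity in (11) follows from (2) and the divergence theorem. Otherwise, apply that theorem to the bounded region between $\Sigma_j$ and $\partial\mathcal T$. This region has mass $1-M_j$, and the flux into $\mathcal T$ is $\beta$. Thus $\beta(1-M_j)=\beta-\int_{\Sigma_j}\rho\,\mathbf n^\top\mathbf e\,dS$, which is the same identity. The second identity is the transport formula for a moving boundary. ∎

The filter places the mass $M_j$ in the adjacent layer. On $\mathcal N_j(t)$, define

$$I_j=\int_{\mathcal N_j}\chi(h)\rho\,d\mathbf x,\qquad \kappa=\frac{M_j}{I_j}\chi(h)\rho,\qquad \hat\rho=\rho+\kappa, \tag{12}$$

and set $\kappa=0$ on the rest of $\mathcal C(t)\cap\mathcal X$. The data for Proposition 3 are

$$q=\beta\kappa-\partial_t\kappa-\operatorname{div}(\kappa\mathbf e),\qquad b=\hat\rho\,(\nu-\mathbf n^\top\mathbf e). \tag{13}$$

We verify (7). By construction, $\int_{\mathcal N_j}\kappa\,d\mathbf x=M_j$. The function $\kappa$ vanishes near $h=\delta$, and the outward normal of $\mathcal N_j$ on $\Sigma_j$ is $-\mathbf n$. Hence

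$$\int_{\mathcal N_j}\partial_t\kappa\,d\mathbf x=\dot M_j+\int_{\Sigma_j}\kappa\nu\,dS,\qquad \int_{\mathcal N_j}\operatorname{div}(\kappa\mathbf e)\,d\mathbf x=-\int_{\Sigma_j}\kappa\,\mathbf n^\top\mathbf e\,dS .$$

Using (11), we obtain

$$\int_{\mathcal N_j}q\,d\mathbf x=\beta M_j-\dot M_j-\int_{\Sigma_j}\kappa(\nu-\mathbf n^\top\mathbf e)\,dS=-\int_{\Sigma_j}b\,dS .$$

Thus (10) is defined on every component of the layer. The *mass-conserving filter* is

$$\mathbf u=\begin{cases}\mathbf r+\mathbf w/\hat\rho&\text{on }\mathcal N(t),\\ \mathbf r&\text{on }\mathcal C(t)\setminus\mathcal N(t).\end{cases} \tag{14}$$

*Remark.* Under full actuation, with $\mathcal P$ the right inverse in Proposition 2, the second term of (10) lies in the null space of $\mathcal L_{\mathbf G}h$. The correction then has the same two parts as (4). There are two differences. The null-space part is determined by (9), and the coefficient of $\mathcal L_{\mathbf G}h^\top$ may be negative. The filter therefore refills the space that a retreating obstacle leaves behind, which (5) forbids.

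### B. Safety and Arrival Time

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\beta,\delta>0$. For every admissible motion $h$, the control law (14) has the following properties.*

*(i) The correction $\mathbf u-\mathbf r$ is smooth in $(t,\mathbf x)$ up to $\partial\mathcal C(t)$ and vanishes outside the layer. On $\mathcal N_j(t)$ it is determined by the restrictions of $h(t,\cdot)$ and $\partial_th(t,\cdot)$ to $\mathcal N_j(t)$. The rule is affine in $\partial_th$ and has no explicit dependence on time.*

*(ii) Every trajectory from $\mathcal C(0)$ is unique, exists for all $t\ge0$, and stays in $\mathcal C(t)$.*

*(iii) For all $t\ge0$,*

$$\mu\{\mathbf x_0\in\mathcal C(0)\mid T(\mathbf x_0)>t\}\le\exp(-\beta t)=\mu\{\tau>t\}. \tag{15}$$

*The origin is asymptotically stable and attracts Lebesgue-almost every point of $\mathcal C(0)$.*

*(iv) For all $H,s\ge0$,*

$$\Lambda\{\mathbf x_0\in\mathcal C(0)\cap\mathcal X\mid\tau(\mathbf x_0)\le H,\ T(\mathbf x_0)>\tau(\mathbf x_0)+s\}\le\Big(H+\frac1\beta\Big)\exp(1-\beta s). \tag{16}$$

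*Proof.* (i) Smoothness and the support property follow from Proposition 3 and $\hat\rho\ge\rho>0$. By (11), $M_j$ is determined by $\Sigma_j(t)$, and $\dot M_j$ is linear in $\partial_th$. So is

$$\dot I_j=\int_{\mathcal N_j}\chi'(h)\,\partial_th\,\rho\,d\mathbf x-\int_{\Sigma_j}\rho\nu\,dS .$$

Hence $\kappa$ depends only on the present barrier, and the data (13) are affine in its present time derivative. Proposition 3 gives the claim.

(ii) Let $\mathbf v=\mathbf f+\mathbf G\mathbf u$, which is locally Lipschitz. On $\Sigma_j$,

$$\mathbf n^\top\mathbf v=\mathbf n^\top\mathbf e+b/\hat\rho=\nu,$$

so $\partial_th+\nabla h^\top\mathbf v=0$ there. The field $(1,\mathbf v)$ is tangent to the boundary of $\{h\ge0\}$, and its flow preserves both the boundary and the interior. On a bounded time interval, the layers lie in one sublevel set of $V$. Outside this set $\dot V<0$, which rules out escape in finite time.

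(iii) By (2) and (13), on $\mathcal C(t)\setminus\mathcal T$,

$$\partial_t\hat\rho+\operatorname{div}(\hat\rho\mathbf v)=\partial_t\kappa+\beta\rho+\operatorname{div}(\kappa\mathbf e)+q=\beta\hat\rho. \tag{17}$$

By Proposition 4,

$$\int_{\mathcal C(t)\setminus\mathcal T}\hat\rho\,d\mathbf x=\mu(\mathcal C(t)\setminus\mathcal T)+\sum_j\mu(\mathcal O_j(t))\le1.$$

Proposition 1 and $\hat\rho\ge\rho$ now give (15). Since $\rho>0$, the set $\{T=\infty\}$ is Lebesgue-null. On $\mathcal T$ the closed loop equals $\mathbf e$ at all times. The origin is therefore asymptotically stable, and every trajectory that reaches $\mathcal T$ converges to it.

(iv) Split the set in (16) into the parts $S_i$ on which $i/\beta\le\tau<(i+1)/\beta$, for $i=0,\dots,\lfloor\beta H\rfloor$. On $S_i$ we have $T>i/\beta+s$ and $\rho\ge\beta\exp(-i-1)\,\ell$. By (15),

$$\Lambda(S_i)\le\beta^{-1}\exp(i+1)\exp(-i-\beta s)=\beta^{-1}\exp(1-\beta s).$$

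Summing over at most $\beta H+1$ parts proves (16). ∎

The measure $\Lambda$ depends on neither $\beta$ nor the obstacles, and it is comparable to volume on bounded sets. Given a bounded set of initial states and a tolerance $s>0$, one choice of $\beta$ therefore makes the delayed volume as small as desired for all admissible motions at once.

The exceptional set depends on the motion. It cannot be removed in general, even for one static ball [6]. For static barriers, Theorem 2 solves the stabilization problem posed in [1] up to a null set, under the assumptions above.

### C. Reactive Obstacles and Second-Order Systems

Because (15) is uniform over motions, the obstacles may be given some information about the state.

**Proposition 5.** *In the setting of Theorem 2, assign to each initial state in a set $\mathcal S$ an admissible motion for which that state is initially safe. Suppose that, for every $t$, these motions have at most $N_0\exp(\gamma t)$ distinct restrictions to $[0,t]$. Then $\{\mathbf x_0\in\mathcal S\mid T>t\}$ has outer $\mu$-measure at most $N_0\exp(-(\beta-\gamma)t)$. If $\beta>\gamma$, almost every state in $\mathcal S$ converges to the origin.*

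*Proof.* By Theorem 2(i), the closed loop on $[0,t]$ depends only on the restriction of the motion to $[0,t]$. Apply (15) to one representative of each restriction and add the bounds. ∎

This covers hostile obstacles that know the control law and receive $\gamma/\ln2$ bits per unit time about the state, at fixed sampling instants. Any given finite data rate is defeated by a large enough $\beta$.

Position constraints on mechanical systems have relative degree two. They can be treated by tracking the filtered field with an error that is scaled at the boundary.

**Proposition 6.** *Consider $\ddot{\mathbf x}=\mathbf u$ with $\mathbf u\in\mathbb R^n$. Let $\mathbf e$ be smooth on $\mathbb R^n$ and satisfy Assumption 1, and let $h$ be admissible for $\mathbf G=\mathbf I$. There is a feedback on $\operatorname{Int}\mathcal C(t)\times\mathbb R^n$, continuous in time and smooth in the state, that uses only the present $h$, $\partial_th$ and $\partial_t^2h$. Under it, every trajectory exists for all $t\ge0$ and stays in this set. The origin is stable and attracts almost every initial position and velocity.*

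*Proof.* Take $\mathbf v$ and $\hat\rho$ from Theorem 2, with $\mathbf f=\mathbf 0$ and $\mathbf G=\mathbf I$. Choose a smooth $\theta_0:\mathbb R^n\to(0,1]$ with $\theta_0\|\nabla V\|\le1$, and with $\|\nabla(\rho\theta_0)\|\le\rho$ on $\mathcal X$. A locally finite sum of bump functions with small positive weights has these properties.

Let $\theta=\theta_0\,\zeta(h)$, where $\zeta$ is smooth, $\zeta(0)=0$, $0<\zeta\le1$ on $(0,\infty)$, and $\zeta=1$ on $[\delta,\infty)$. Set

$$\lambda(t)=\max\Big\{1,\ \max_{\mathcal N(t)}\frac{\|\nabla(\hat\rho\theta)\|}{\hat\rho}\Big\},\qquad \mathbf z=\frac{\dot{\mathbf x}-\mathbf v}{\theta},$$

and apply

$$\mathbf u=\partial_t\mathbf v+(D\mathbf v)\dot{\mathbf x}+(\partial_t\theta+\nabla\theta^\top\dot{\mathbf x}-\lambda\theta)\mathbf z .$$

The closed loop is

$$\dot{\mathbf x}=\mathbf v+\theta\mathbf z,\qquad \dot{\mathbf z}=-\lambda(t)\mathbf z .$$

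Hence $\|\mathbf z(t)\|\le\exp(-t)\|\mathbf z_0\|$ and $\int_0^\infty\lambda\|\mathbf z\|\,dt=\|\mathbf z_0\|$.

Fix $\mathbf z_0$. The first equation agrees with $\mathbf v$ on $\partial\mathcal C(t)$, and $\dot V\le\|\mathbf z\|$ outside the layer. Its solutions therefore exist for all $t\ge0$ and preserve the interior. By (17), Proposition 1 applies from any starting time with $\hat\beta=\beta-\lambda\|\mathbf z\|$. Apply it at each integer time and pull the exceptional sets back by the flow. It follows that, for almost every $\mathbf x_0$, the trajectory visits $\mathcal T$ at arbitrarily late times.

For each $v_1\in(0,v_0)$ there is $c>0$ with $\dot V\le-c+\|\mathbf z\|$ on $\{v_1\le V\le v_0\}$. Such a trajectory therefore eventually remains in $\{V\le v_1\}$. Thus $\mathbf x\to\mathbf 0$ and $\dot{\mathbf x}=\mathbf e+\theta\mathbf z\to\mathbf 0$. The same inequality proves stability.

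Finally, $(\mathbf x_0,\mathbf z_0)\mapsto(\mathbf x_0,\dot{\mathbf x}_0)$ is a diffeomorphism, and the nonconvergent initial states form a Borel set. Fubini's theorem shows that this set is null. ∎

Unlike (14), this feedback is not bounded near $\partial\mathcal C(t)$, and its gain $\lambda$ also acts outside the layer.

## VI. Evaluation

We compare the two designs analytically in a planar case where mass conservation has a closed form. Let $\dot{\mathbf x}=\mathbf u$ on the disc $\mathcal B(\mathbf 0,R)$, with target $\mathcal B(\mathbf 0,R_0)$, $0<R_0<R$, and nominal field

$$\mathbf e=\frac\beta2\Big(1-\frac{R^2}{\max\{\|\mathbf x\|,R_0\}^2}\Big)\mathbf x .$$

Outside the target $\operatorname{div}\mathbf e=\beta$, so normalized area plays the role of $\mu$.

Obstacle $j$ is a rigid body with reference point $\mathbf c_j(t)$ and angular velocity $\omega_j(t)$, both smooth. A smooth barrier $h_j$ moves with it. Write $\boldsymbol\xi_j=\mathbf x-\mathbf c_j$, and assume:

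- $\nabla h_j^\top\boldsymbol\xi_j>0$ on $\{h_j=0\}$;
- the sets $\{h_j\le\delta\}$ are star-shaped about $\mathbf c_j$, pairwise disjoint, and contained in the annulus $R_0<\|\mathbf x\|<R$.

Let $\mathbf J$ be the rotation by $\pi/2$, and let $\vartheta_j\in(-\pi,\pi)$ be the signed angle from $\mathbf c_j$ to $\mathbf x$, seen from the origin. This angle is smooth on $\{h_j\le\delta\}$, because that set misses the ray opposite to $\mathbf c_j$. Define

$$\mathbf b_j=\dot{\mathbf c}_j+\omega_j\mathbf J\boldsymbol\xi_j+\frac\beta2\boldsymbol\xi_j,\qquad \psi_j=\frac{\beta R^2}{2}\vartheta_j+\Big(\frac\beta2\mathbf c_j-\dot{\mathbf c}_j\Big)^{\!\top}\mathbf J\boldsymbol\xi_j-\frac{\omega_j}{2}\|\boldsymbol\xi_j\|^2 .$$

Use $\mathbf u=\mathbf e$ outside the layers, and in layer $j$ use

$$\mathbf u=(1-\chi(h_j))\,\mathbf e+\chi(h_j)\,\mathbf b_j-\chi'(h_j)\,\psi_j\,\mathbf J\nabla h_j. \tag{18}$$

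**Proposition 7.** *For every such rigid motion, (18) keeps all initially safe trajectories in the disc safe. The initial states in the disc with $T>t$ have area at most $\pi(R^2-R_0^2)\exp(-\beta t)$. Without obstacles, equality holds.*

*Proof.* Differentiation gives $\mathbf J\nabla\psi_j=\mathbf e-\mathbf b_j$. Hence (18) equals $\mathbf e-\mathbf J\nabla(\chi(h_j)\psi_j)$, and $\operatorname{div}\mathbf u=\beta$ outside the target.

On $\{h_j=0\}$ we have $\mathbf u=\mathbf b_j$, so $\dot h_j=\frac\beta2\nabla h_j^\top\boldsymbol\xi_j>0$. The outer circle consists of equilibria. The free part of the disc is therefore invariant, and Proposition 1 applies with a constant density.

Without obstacles, $R^2-\|\mathbf x\|^2$ grows exactly like $\exp(\beta t)$ until the target is reached, which gives equality. ∎

The last term of (18) uses the null-space direction $\mathbf J\nabla h_j$ of [1], with a coefficient set by the stream function. The formula is pointwise and needs no optimization.

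Now take the ball and periodic path of Theorem 1, with $\mathcal B(\mathbf p,3a+\delta)$ inside the annulus. Under the gain condition of that theorem, every DCP controller of obliqueness at most $L$ fails on a set of area at least $\pi a^2$. Under (18), with the same nominal field and the same motion, the area that has not arrived by time $t$ is no larger than in the empty workspace.

## VII. Conclusion

A ball on a fixed periodic path can cage every minimally invasive filter of a given obliqueness when the barrier gain is large. Conserving the mass of the nominal flow avoids this failure. For bracket-generating systems in connected, smoothly moving safe sets of relative degree one, with compact boundary away from the goal, it gives safety from every initial state and convergence from almost every one. The delay bound does not depend on the obstacles.

The general design assumes unconstrained inputs and exact knowledge of the present shape and velocity of the adjacent obstacle. Input bounds, obstacles that merge, and obstacles with unlimited information about the state are not covered.
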